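# Optimal Drift Detection in Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift detector that knows neither the data distribution nor the size of the change has to watch many time scales at once. Known detectors with near-optimal delay therefore store logarithmically many window statistics. For kernel distances, they also need a number of features that is polynomial in the inverse size of the change. We show that neither cost is necessary. A change in the mean of a bounded stream can be detected with optimal delay using a constant number of machine words and constant time per observation, and this memory bound is optimal. For the Gaussian maximum mean discrepancy in dimension $d$, optimal delay is possible at time $t$ with $O(d+\log\log t)$ words and $O(d^2\log(dt))$ time. We also show that an adversary who can read the state of any $M$-bit detector can hide a drift of size $\Omega(M^{-1/2})$ from it forever.

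## 1 Introduction

Deployed models and monitored systems produce long streams whose distribution may change without notice [1]. A drift detector should report such a change quickly, rarely raise a false alarm, and be cheap enough to run indefinitely. If the distributions before and after the change are known, Page's CUSUM does all of this with a single number [2]. Usually neither is known. A change of size $\Delta$ then becomes visible on windows of length roughly $\Delta^{-2}$, and the detector does not know which length to use.

The standard answer is to keep windows of geometrically growing lengths [3, 4, 5, 6] or a pruned list of candidate change points [7]. After $t$ observations, the most economical of these methods store and update about $\log t$ statistics. To see changes beyond the mean, one commonly uses the maximum mean discrepancy (MMD) [8], approximated by random Fourier features [9, 10]. The detector of [10] has near-minimax delay, but only when the number of features is polynomial in $1/\Delta$. This raises the question of how much memory and time optimal delay actually requires.

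We determine the answer up to constants for bounded means. For the Gaussian MMD we give, to our knowledge, the first detector with optimal delay whose cost is polynomial in $d$ and $\log t$ and independent of $\Delta$. Table 1 compares the results with earlier work.

Section 2 fixes the setup. In Section 3 we construct the detectors, treating first the windows and then the metric. Section 4 contains the lower bounds, and Section 5 concludes. All proofs are in the appendix.

**Table 1.** Cost per observation at time $t$, for fixed error probabilities. Here $r$ is the number of Fourier features, which has to be $\Omega(\Delta^{-2})$ in the worst case (Section 3.2).

| Distance | Detector | Memory (words) | Time |
|---|---|---|---|
| mean, bounded data | geometric grid [6] | $O(\log t)$ | $O(\log t)$ |
| mean, bounded data | Theorem 1(a) | $O(1)$ | $O(1)$ |
| mean, bounded second moment | Theorem 1(b) | $O(\log\log t)$ | $O(1)$ |
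| Gaussian MMD | Fourier features [10] | $O(r(d+\log t))$ | $O(r(d+\log t))$ |
| Gaussian MMD | Theorem 2 | $O(d+\log\log t)$ | $O(d^2\log(dt))$ |

## 2 Drift Detection with Bounded Memory

We observe independent random variables $X_1,X_2,\dots$ in a data space $\mathcal X$, where $X_t\sim P$ for $t\le\nu$ and $X_t\sim Q$ for $t>\nu$. The triple $(P,Q,\nu)$ is unknown and fixed in advance. We write $\mathbb P_\nu$ for the resulting law, including the detector's randomness, and $Pf=\int f\,dP$.

The size $\Delta$ of the drift is either the difference of the means, if $\mathcal X\subset\mathbb R$, or the MMD of a kernel $k$:
$$\Delta^2=\iint k(x,y)\,d(P-Q)(x)\,d(P-Q)(y).$$
Unless stated otherwise, $k(x,y)=e^{-\|x-y\|^2/2}$ on $\mathcal X=[-R,R]^d$ with $R\ge1$.

**Delay.** Fix $0<\alpha\le\beta\le1/8$. A detector with alarm time $\tau$ has *level* $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ on every i.i.d. stream. Put
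$$D_\alpha(\nu,\Delta)=\frac1{\Delta^2}\,\ln\frac{(2+\nu\Delta^2)\ln(3+\nu)}{\alpha}.$$
We call a detector *delay-optimal* if it has level $\alpha$ and, for a constant $C$ and all $P,Q,\nu$ with $\Delta>0$,
$$\nu\ge C D_\alpha(\nu,\Delta)\quad\Longrightarrow\quad \mathbb P_\nu\big(\tau\le\nu+CD_\alpha(\nu,\Delta)\big)\ge1-\beta. \tag{1}$$
The premise asks for enough data before the change. In Theorems 1 and 2 the constant $C$ is universal. The rate $D_\alpha$ is at most of the order $\Delta^{-2}\log(\nu/\alpha)$ that serves as the benchmark in [5, 6, 10]. Theorem 3 shows that it cannot be improved, even with unlimited memory.

**Memory and time.** A detector uses $M$ bits at time $t$ if its state after $t$ observations takes at most $2^M$ values. One of these is an absorbing alarm state. The next state may depend on the current state, the new observation, $t$, and fresh random bits. Random bits that are needed again later count as memory.

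A *word* has $\Theta(\log(dRt/\alpha))$ bits, with $d=R=1$ for scalar data. For running times we charge one unit for each word operation, including finite field multiplication, and for each elementary real operation, including $\exp$, square roots and rounding. Our detectors use $O(d)$ real scratch registers, which are erased after each observation. The lower bounds allow unlimited computation.

## 3 Optimal Drift Detection in Logarithmic Memory

There are two costs to remove: the number of stored windows and the size of the statistic stored for each window.

### 3.1 Compressing the Windows

A sum of $n$ observations fluctuates by about $\sqrt n$, so its finer digits are noise. Its much coarser digits can be dropped as well, because a drift that affects them is already visible on shorter windows. We therefore record each window sum only modulo a multiple of $\sqrt n$, and only to ten bits. A single scale is then blind to a periodic set of mean shifts. However, every sufficiently large shift is close to half a period at some scale. Reading a number through phases at geometric scales is familiar from phase estimation [11], and modular quantization is used in distributed mean estimation [12].

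**The finite horizon.** Consider a real stream $Y_1,\dots,Y_N$ with $N=4^J$. For $j=1,\dots,J$ let
$$n_j=4^j,\qquad \lambda_j=\lceil\log_2(8/\alpha)\rceil+4(J-j),\qquad w_j=2^j\sigma_j.$$
We use two choices of the parameters $\sigma_j$ and $\ell_j$:

- **(a)** For bounded data, $\sigma_j=64\sqrt{\lambda_j}$ and $\ell_j=1$.
- **(b)** For bounded second moments, $\sigma_j=64$ and $\ell_j=400\lambda_j$.

Scale $j$ is *read* at the odd multiples of $n_j/2$, so at most one scale is read at any time. The $n_j$ observations between two consecutive readings form a *block*. Blocks are collected into consecutive *groups* of $\ell_j$ blocks.

**Algorithm 1: Phase Drift Detector.** Set $S=0$. For $t=1,\dots,N$:

1. Set $S\leftarrow\big(S+\lfloor16N Y_t\rfloor/(16N)\big)\bmod 64N$.
2. If no scale is read at time $t$, go to the next observation. Otherwise let $j$ be that scale and set $c\leftarrow\lfloor1024\,S/w_j\rfloor\bmod1024$.
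3. Unless this is the first reading of scale $j$, add $e^{2\pi i(c-c_j)/1024}$ to the sum of its current group. Real and imaginary parts are first rounded to multiples of $2^{-8}$.
4. If this completes group $g\ge3$ of scale $j$, and the averages of groups $g$ and $g-2$ differ by more than $1/2$ in modulus, raise an alarm.
5. Set $c_j\leftarrow c$.

For each scale, only $c_j$ and the last three group sums are stored.

**The infinite horizon.** Running Algorithm 1 on overlapping epochs gives the following result.

**Theorem 1.** *There are deterministic detectors for a change in the mean that take $O(1)$ worst-case time per observation and have the following properties.*

*(a) For $\mathcal X=[0,1]$, the detector is delay-optimal and uses $O(\log t)$ bits.*

*(b) For $\mathcal X=\mathbb R$, the detector has level $\alpha$ without any moment assumption. It satisfies (1) whenever $P$ and $Q$ have second moments at most $1$, and it uses $O(\log t\cdot\log\log(t/\alpha))$ bits.*

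### 3.2 Compressing the Metric

The means of finitely many features have a null space in which drift can hide. For Fourier features this happens even if the frequencies are secret, as shown in [13]. For a quantitative example on $\mathbb R$, let $P$ have characteristic function $(1-|\omega|/\varepsilon)_+$ with $\varepsilon<1/2$, and let $dQ=(1+\cos x)\,dP$. The two characteristic functions differ only within distance $\varepsilon$ of $\pm1$, and $\Delta^2=\Theta(\varepsilon)$. With probability at least $1-2r\varepsilon$, all $r$ random Fourier features have the same mean under $P$ and $Q$.

We need a single random feature that sees any given drift with constant probability.

**Proposition 1.** *For every $N\ge4$ there is a random function $f:[-R,R]^d\to\mathbb R$ that is described by $O(d\log(dRN))$ bits, can be evaluated in time $O(d^2\log(dN))$, and has the following property. For all $P,Q$ with Gaussian MMD $\Delta\ge N^{-1/2}$, with probability at least $1/60$,*
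$$|Pf-Qf|\ge\Delta/40\qquad\text{and}\qquad Pf^2+Qf^2\le1.$$

The construction writes the Gaussian feature map as a tensor product over the coordinates and compresses it by a chain of CountSketches [14, 15]. Recursive sketching of tensor products is due to [16], and chains of this shape appear in [17]. Phillips and Tai [18] applied tensor sketches to the Gaussian kernel distance through Taylor expansions, at a cost polynomial in the radius of the data. We use local features instead, so that the radius only enters the word size.

The function $f$ may have heavy tails, and for some seeds its variance is large. Theorem 1(b) controls false alarms for every seed, so it can be applied to the stream $f(X_t)$.

**Theorem 2.** *There is a randomized detector that is delay-optimal for the Gaussian MMD on $[-R,R]^d$. At time $t$ it uses*
$$O\Big(\log(1/\beta)\,\big(d\log(dRt)+\log t\cdot\log\log(t/\alpha)\big)\Big)$$
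*bits and $O(\log(1/\beta)\,d^2\log(dt))$ time.*

The detector needs no reference sample, no lower bound on $\Delta$, and no smoothness of $P$ or $Q$. Its delay bound does not depend on $d$ or $R$. The result extends to Matérn, exponential, rational quadratic and inverse multiquadric kernels, all of which have the following form.

**Corollary 1.** *Let $k(x,y)=\int e^{-\gamma^2\|x-y\|^2/2}\,d\rho(\gamma)$ for a probability measure $\rho$ on $(0,\infty)$. Suppose there are $c,\kappa>0$ with $\rho([1/b,b])\ge1-cb^{-\kappa}$ for all $b\ge2$. Then Theorem 2 holds for the MMD of $k$, with $D_{\alpha/d}$ in place of $D_\alpha$ and with memory and time multiplied by $O(d\log t)$. The constants depend only on $c$ and $\kappa$.*

## 4 Limits of Drift Detection

**Delay and memory.** Our first lower bound shows that the rate $D_\alpha$ and the memory in Theorem 1(a) have the right order. Part (i) is a change-of-measure argument in the style of [19]. Part (ii) is a reduction from the coin problem [20].

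**Theorem 3.** *Consider a detector of level $\alpha$ on $\mathcal X=\{0,1\}$.*

*(i) For infinitely many $n$, the following holds for all $\Delta\in(0,1/2]$ and all integers $1\le H\le n$. Let $P=\mathrm{Ber}(1/2)$ and $Q=\mathrm{Ber}(1/2+\Delta)$. If $\mathbb P_\nu(\nu<\tau\le\nu+H)\ge1/2$ for all $\nu\in[n,2n]$, then*
$$H\ge\frac1{12\Delta^2}\ln\frac{n\Delta^2\log_4n}{\alpha}.$$

*(ii) If the detector is delay-optimal, then its largest memory up to time $t$ is $\Omega(\log t)$ bits as $t\to\infty$.*

On two points at distance one, the Gaussian MMD is a constant multiple of the difference of the means. Hence both bounds also apply to the MMD, up to constants.

**Exposed states.** In Theorem 2, the distribution $Q$ does not depend on the detector's state. No detector with comparably small memory can do without this assumption. For detectors that compare window averages, undetectable drift is constructed in [21] from the null space of the window weights. For a general detector, we replace the null space by the posterior distribution of $P$ given the state. This exposure of the state corresponds to the white-box model for data streams [22].

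**Theorem 4.** *Let a detector of level $\alpha$ use $M$ bits at time $\nu$, and put $K=8(M+3)$. Assume that $\mathcal X$ contains $2K$ points at pairwise distance at least $\sqrt{2\ln(4K)}$. Call a drift large if its Gaussian MMD satisfies $\Delta^2\ge1/(4K)$.*

*(i) There are a distribution $P$ and a randomized rule that chooses $Q$ from the state at time $\nu$ such that, with probability at least $0.95-\alpha$, the drift is large and no alarm is ever raised.*

*(ii) There is a fixed large drift $(P,Q)$ with $\mathbb P_\nu(\tau=\infty)\ge2^{-M-3}$.*

Such points exist if $R\ge K\sqrt{2\ln(4K)}$, and also if $d$ is a sufficiently large multiple of $\log K$. By (i), a detector with an exposed state needs $\Omega(\Delta^{-2})$ bits to catch every drift of size $\Delta$, however long it may wait. By (ii), some dependence on $\beta$ in Theorem 2 is unavoidable.

## 5 Conclusion

Optimal detection of an unknown change in a bounded mean takes $\Theta(\log t)$ bits and constant time per observation. For the Gaussian MMD, optimal delay is possible at a cost polynomial in $d$ and $\log t$, provided the drift does not depend on the detector's state.

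We have not optimized constants, and our results concern abrupt changes in independent data. For the MMD, the upper and lower memory bounds still differ: we do not know whether the dependence on $d$ or the factor $\log\log t$ is needed.

## A Proofs

### A.1 Proof of Theorem 1

We first analyze Algorithm 1. For a sufficiently large universal constant $C_0$, define
$$H(N,\delta,\alpha)=C_0\,\delta^{-2}\ln\big((2+N\delta^2)/\alpha\big).$$
This is decreasing in $\delta>0$, because $x\mapsto\ln((2+Nx)/\alpha)$ is concave and positive at $0$.

**Lemma 1.** *Let $\alpha\le1/2$, and in case (a) assume $Y_t\in[0,1]$.*

1. *On an i.i.d. stream, Algorithm 1 raises an alarm with probability at most $\alpha$.*
2. *Let the distribution change after time $\nu$, with means that differ by $\delta>0$. In case (b), assume that both second moments are at most $1$. If $H=H(N,\delta,\alpha)$ satisfies $H\le\nu\le N-H$, then an alarm is raised by time $\nu+H$ with probability at least $1-\alpha$.*
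3. *Each step takes $O(1)$ time. The memory is $O(\log N)$ bits in case (a) and $O(\log N\cdot\log\log(N/\alpha))$ bits in case (b).*

*Proof. Rounding.* For a block of scale $j$ with exact sum $W$, let $U=e^{2\pi iW/w_j}$. Reducing $S$ modulo $64N$ does not affect the phases. In case (a) we always have $S\le N$, and in case (b) $w_j$ divides $64N$.

Rounding the inputs changes a block sum by at most $1/16$, and $w_j\ge128$. Thus the number added in step 3 differs from $U$ by at most
$$\frac{2\pi}{16\cdot128}+\frac{2\pi}{1024}+\frac{\sqrt2}{256}<0.02. \tag{2}$$

*Concentration.* Call a group *pure* if it lies entirely before or entirely after the change. Consider a pure group of scale $j$ whose observations have mean $\mu$, and put $z_j(\mu)=e^{2\pi in_j\mu/w_j}$. Let $\bar U$ be the average of the exact values $U$ over the group. Define the *center* of the group as $z_j(\mu)$ in case (a) and as $\mathbb EU$ in case (b). The latter is defined even if $\mu$ does not exist.

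In case (a), Hoeffding's inequality gives $|W-n_j\mu|\le\sqrt{n_j\lambda_j}$ except with probability $2e^{-2\lambda_j}$. On this event, $|\bar U-z_j(\mu)|\le2\pi/64<0.1$.

In case (b), the values $U$ in the group are i.i.d. of modulus one. Applying Hoeffding's inequality to the real and imaginary parts gives
$$\mathbb P(|\bar U-\mathbb EU|>0.1)\le4e^{-\ell_j/400}=4e^{-\lambda_j}.$$

Scale $j$ has at most $4^{J-j}$ groups, and
$$\sum_{j=1}^J4^{J-j}\cdot4e^{-\lambda_j}\le\frac\alpha2\sum_{j=1}^J4^{-(J-j)}\le\alpha.$$
Together with (2), this gives an event $E$ of probability at least $1-\alpha$ on which the computed average of every pure group is within $0.12$ of its center.

*False alarms.* Without drift, all groups of a scale have the same center. On $E$ their averages differ by at most $0.24$, so there is no alarm.

*Detection.* Let $a_j=n_j\delta/w_j=2^j\delta/\sigma_j$. This sequence has three properties:

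- Since $\delta\le2$, we have $a_1\le1/16$.
- Since $\lambda_{j+1}\ge4$, we have $\lambda_j\le2\lambda_{j+1}$ and hence $a_{j+1}\le2\sqrt2\,a_j$.
- Since $N\ge H$ and $\sigma_J^2=O(\ln(2/\alpha))$, we have $a_J\ge1$ if $C_0$ is large enough.

The first $j$ with $a_j\ge1/4$ therefore exists and satisfies $a_j\le3/4$. For this scale and the two means $\mu_0,\mu_1$,
$$|z_j(\mu_0)-z_j(\mu_1)|=2\sin(\pi a_j)\ge\sqrt2.$$
In case (b), the moment assumption gives
$$|\mathbb EU-z_j(\mu)|\le\frac{2\pi\,\mathbb E|W-n_j\mu|}{w_j}\le\frac{2\pi}{64}<0.1.$$
So in both cases, on $E$, the averages of a pre-change group and a post-change group of scale $j$ differ by at least $\sqrt2-0.44>1/2$.

From $n_j=a_j^2\sigma_j^2/\delta^2$ we get $\delta^{-2}\le n_j\le\sigma_j^2\delta^{-2}$. The first inequality gives $4^{J-j}\le N\delta^2$, so $\lambda_j=O(\ln((2+N\delta^2)/\alpha))$. In both cases $\ell_j\sigma_j^2=O(\lambda_j)$. Hence the group length $L=\ell_jn_j$ satisfies $2L\le H$ if $C_0$ is large enough.

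As $\nu\ge2L$, some group of scale $j$ ends by time $\nu$. Let $g-2$ be the last such group. Then group $g$ lies after the change and ends by time $\nu+2L\le N$. On $E$, an alarm is raised by that time.

*Cost.* The variables $S$ and $t$ take $O(\log N)$ bits. Scale $j$ takes $O(\log(2\ell_j))$ bits, and its block and group numbers can be computed from $t$. We pack the scales into fields of equal width. Each step accesses at most one field, whose index is determined by the number of trailing zeros of $t$. ∎

*Proof of Theorem 1.* For $i=0,1,\dots$, epoch $i$ runs Algorithm 1 on the times $(4^i,17\cdot4^i]$. It uses horizon $N_i=4^{i+2}$ and level $\alpha_i=\alpha/((i+1)(i+2))$. The detector raises an alarm as soon as one epoch does.

The level is at most $\sum_i\alpha_i=\alpha$. At time $t$, at most three epochs are active, each with $N_i\le16t$. The cost bounds thus follow from Lemma 1.

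Suppose $\nu\ge CD_\alpha(\nu,\Delta)$. For large $C$ this implies $\nu\ge2$, so there is an $i$ with $2\cdot4^i\le\nu<8\cdot4^i$. Epoch $i$ contains at least $\nu/2$ observations before the change and at least $\nu$ after it. Moreover, $2\nu<N_i\le8\nu$ and $i+2=O(\ln(3+\nu))$. Hence
$$H(N_i,\Delta,\alpha_i)\le\tfrac C2D_\alpha(\nu,\Delta)\le\nu/2$$
for a sufficiently large universal $C$. Lemma 1 gives (1), with failure probability at most $\alpha_i\le\beta/2$. ∎

### A.2 Proof of Proposition 1

We need a sparse feature map in one dimension and the usual moment bound for CountSketch.

**Lemma 2.** *Let $s\ge2$ be an integer. For $u\in\mathbb R$ and $a\in\mathbb Z$ define*
$$\varphi(u)_a=(2/\pi)^{1/4}s^{-1/2}\,e^{-(u-a/s)^2}\,\mathbf 1[\,|u-a/s|\le s\,].$$
*Then $\varphi(u)$ has at most $2s^2+1$ nonzero entries, and for all $u,v\in\mathbb R$,*
$$\big|\langle\varphi(u),\varphi(v)\rangle-e^{-(u-v)^2/2}\big|\le4e^{-s^2}.$$

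*Proof.* Let $\psi(u)$ be the same vector without the indicator, and put $y=(u+v)/2$. Completing the square and applying Poisson summation gives
$$\begin{aligned}
\langle\psi(u),\psi(v)\rangle&=e^{-(u-v)^2/2}\,\frac{\sqrt{2/\pi}}{s}\sum_{a\in\mathbb Z}e^{-2(a/s-y)^2}\\
&=e^{-(u-v)^2/2}\sum_{r\in\mathbb Z}e^{-\pi^2r^2s^2/2}e^{-2\pi irsy}.
\end{aligned}$$
The terms with $r\ne0$ have total modulus at most $e^{-s^2}$. In particular, $\|\psi(u)\|^2\le1+e^{-s^2}$.

Since $(s+l/s)^2\ge s^2+2l$, the truncation error satisfies
$$\|\psi(u)-\varphi(u)\|^2\le\frac{2\sqrt{2/\pi}}{s}\,e^{-2s^2}\sum_{l\ge0}e^{-4l}\le e^{-2s^2}.$$
By Cauchy–Schwarz, truncation changes the inner product by at most $3e^{-s^2}$. ∎

Let $B$ be a finite set and $m$ a power of two. A *CountSketch* $\Pi:\mathbb R^B\to\mathbb R^m$ maps $e_b$ to $\xi(b)e_{h(b)}$, where the pairs $(h(b),\xi(b))$ are uniform on $[m]\times\{\pm1\}$ and four-wise independent. A random polynomial of degree at most three over a field of characteristic two provides such pairs. It takes $O(\log(2m|B|))$ bits and is evaluated in $O(1)$ operations.

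**Lemma 3.** *For every Euclidean space $V$ and every $v\in\mathbb R^B\otimes V$,*
$$\mathbb E\|(\Pi\otimes I)v\|^2=\|v\|^2,\qquad\mathbb E\|(\Pi\otimes I)v\|^4\le(1+2/m)\|v\|^4.$$

*Proof.* Write $v=\sum_be_b\otimes v_b$. Then
$$\|(\Pi\otimes I)v\|^2=\|v\|^2+2\sum_{b<b'}\xi(b)\xi(b')\,\mathbf 1[h(b)=h(b')]\,\langle v_b,v_{b'}\rangle.$$
By four-wise independence, the summands are centered and uncorrelated. The variance is therefore $\frac4m\sum_{b<b'}\langle v_b,v_{b'}\rangle^2\le\frac2m\|v\|^4$. ∎

*Proof of Proposition 1. Features.* Take $s=\lceil\sqrt{\ln(64dN)}\rceil$ and $A=\{a\in\mathbb Z:|a|\le s(R+s)\}$. For $x\in[-R,R]^d$ let
$$\Phi(x)=\varphi(x_1)\otimes\dots\otimes\varphi(x_d)\in(\mathbb R^A)^{\otimes d}.$$
The kernel is a product of $d$ factors in $[0,1]$. By Lemma 2, each factor is approximated within $1/(16dN)$. Hence
$$|\langle\Phi(x),\Phi(y)\rangle-k(x,y)|\le\Big(1+\frac1{16dN}\Big)^d-1\le\frac1{8N}.$$
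It follows that $\|\Phi(x)\|^2\le2$ and
$$\|P\Phi-Q\Phi\|^2\ge\Delta^2-\frac1{2N}\ge\frac{\Delta^2}2. \tag{3}$$

*The function.* Let $m$ be the power of two in $[2d,4d)$. Draw independent CountSketches $\Pi_1,\dots,\Pi_d:\mathbb R^m\otimes\mathbb R^A\to\mathbb R^m$ and $\Pi_{d+1}:\mathbb R^m\to\mathbb R$. Define
$$z_0=e_1,\qquad z_l=\Pi_l\big(z_{l-1}\otimes\varphi(x_l)\big)\quad(1\le l\le d),\qquad f(x)=\tfrac1{20}\Pi_{d+1}z_d.$$
Each step handles $O(ms^2)$ nonzero entries and needs $O(m)$ scratch registers. The total time is $O(d^2\log(dN))$, and the $d+1$ seeds take $O(d\log(dRN))$ bits.

*Moments.* For an arbitrary tensor $v\in(\mathbb R^A)^{\otimes d}$, put
$$v_0=e_1\otimes v,\qquad v_l=(\Pi_l\otimes I)v_{l-1}\in\mathbb R^m\otimes(\mathbb R^A)^{\otimes(d-l)},\qquad \Lambda v=\Pi_{d+1}v_d.$$
The map $\Lambda$ is linear, and $20f(x)=\Lambda\Phi(x)$. Each $\Pi_l$ is independent of $v_{l-1}$. Applying Lemma 3 conditionally, one sketch at a time, gives
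$$\mathbb E(\Lambda v)^2=\|v\|^2,\qquad\mathbb E(\Lambda v)^4\le3(1+2/m)^d\|v\|^4\le9\|v\|^4.$$

Take $v=P\Phi-Q\Phi$, so that $\Lambda v=20(Pf-Qf)$. By the Paley–Zygmund inequality, $(\Lambda v)^2\ge\|v\|^2/2$ with probability at least $1/36$. By (3), this event implies $|Pf-Qf|\ge\Delta/40$.

Taking $v=\Phi(x)$ instead shows that $\mathbb E[Pf^2+Qf^2]\le4/400$. By Markov's inequality, $Pf^2+Qf^2>1$ has probability at most $1/100$. The claim follows from $1/36-1/100>1/60$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We use the epochs from the proof of Theorem 1. At the start of epoch $i$, draw $q=\lceil60\ln(2/\beta)\rceil$ independent functions from Proposition 1 with $N=N_i$. For each function $f$, run case (b) of Algorithm 1 on $Y_t=f(X_t)$ at level $\alpha_i/q$. Raise an alarm as soon as one run does. The cost bounds follow from Lemma 1 and Proposition 1.

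If there is no drift, then conditionally on the seeds each run sees an i.i.d. stream. Part 1 of Lemma 1 needs no moment assumption in case (b), so the level is at most $\alpha$.

Now suppose $\nu\ge CD_\alpha(\nu,\Delta)$, and choose $i$ as before. Then $N_i\ge\nu\ge\Delta^{-2}$, so Proposition 1 applies. Except with probability $(1-1/60)^q\le\beta/2$, one of the $q$ functions satisfies both of its inequalities. Condition on the seeds and take the first such function.

Since $\beta\ge\alpha$, we have $\ln q=O(\ln(1/\alpha))$. For a sufficiently large universal $C$, it follows that
$$H(N_i,\Delta/40,\alpha_i/q)\le\tfrac C2D_\alpha(\nu,\Delta)\le\nu/2.$$
By Lemma 1 and the monotonicity of $H$ in $\delta$, the chosen run raises an alarm in time, except with probability $\alpha_i/q\le\beta/2$. ∎

*Proof of Corollary 1.* Let $\Delta_\gamma$ be the MMD of the kernel $e^{-\gamma^2\|x-y\|^2/2}$. Then $\Delta^2=\int\Delta_\gamma^2\,d\rho(\gamma)$ and $\Delta_\gamma^2\le2$. In terms of characteristic functions,
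$$\Delta_\gamma^2=\int|\hat P(\omega)-\hat Q(\omega)|^2g_\gamma(\omega)\,d\omega,$$
where $g_\gamma$ is the density of $\mathcal N(0,\gamma^2I)$. For $\gamma\le\gamma'$ we have $g_\gamma\le(\gamma'/\gamma)^dg_{\gamma'}$. Thus $\Delta_\gamma^2\le e\Delta_{\gamma'}^2$ whenever $\gamma\le\gamma'\le(1+1/d)\gamma$.

In an epoch with horizon $N$, let $b=\max\{2,(4cN)^{1/\kappa}\}$. Let $\Gamma$ be the set of numbers $b^{-1}(1+1/d)^l\le2b$ with $l=0,1,\dots$. It has $O(d\log N)$ elements. For every $\gamma'\in\Gamma$, run the epoch from Theorem 2 on the stream $\gamma'X_t\in[-2bR,2bR]^d$, with its level divided by $|\Gamma|$.

For the epoch chosen in that proof, the premise of (1) gives $N\Delta^2\ge2e$ if $C$ is large. Values of $\gamma$ outside $[1/b,b]$ contribute at most $1/(2N)\le\Delta^2/2$ to $\Delta^2$. So some $\gamma\in[1/b,b]$ has $\Delta_\gamma^2\ge\Delta^2/2$, and some $\gamma'\in\Gamma$ has
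$$\Delta_{\gamma'}^2\ge\Delta^2/(2e)\ge1/N.$$
The proof of Theorem 2 applies to this $\gamma'$. The smaller level adds $O(\ln(2d)+\ln\ln N)$ to the logarithmic factor of the delay, which $D_{\alpha/d}$ absorbs. ∎

### A.4 Proof of Theorem 3

*(i)* Let $\mathbb P_\infty$ be the law under i.i.d. $\mathrm{Ber}(1/2)$ data. The numbers $\mathbb P_\infty(4^i<\tau\le4^{i+1})$ are summable, so the $i$-th of them is at most $\alpha/i$ for infinitely many $i$. Take $n=4^i$ for such an $i$.

The intervals $(\nu,\nu+H]$ with $\nu=n+lH$ and $0\le l\le\lfloor n/H\rfloor$ are disjoint and lie in $(n,3n]$. For one of them, the event $F=\{\nu<\tau\le\nu+H\}$ has $\mathbb P_\infty(F)\le\alpha H/(in)$. By assumption, $\mathbb P_\nu(F)\ge1/2$.

The event $F$ depends only on the first $\nu+H$ observations and the detector's random bits. Also, $\mathrm{KL}(Q\|P)\le4\Delta^2$. The data processing inequality gives
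$$4H\Delta^2\ge\mathbb P_\nu(F)\ln\frac1{\mathbb P_\infty(F)}-\ln2\ge\frac12\ln\frac{in}{4\alpha H}.$$
With $x=H\Delta^2$, this reads $4xe^{8x}\ge in\Delta^2/\alpha$. The claim follows from $4x\le e^{4x}$.

*(ii)* We use the following result of Braverman, Garg and Zamir [20]. Fix $c\in(1/3,1/2)$. A read-once branching program that distinguishes $n$ i.i.d. $\mathrm{Ber}(1/2-n^{-c})$ bits from $n$ i.i.d. $\mathrm{Ber}(1/2+n^{-c})$ bits, with success probability at least $2/3$ in both cases, has width $n^{\Omega(1)}$.

Take $c=2/5$, let $P$ and $Q$ be these two distributions, and set $\nu=n$. For large $n$ we have $CD_\alpha(\nu,\Delta)=O(n^{4/5}\log n)\le n$. Given $n$ input bits, feed the detector $n$ simulated samples from $P$ followed by the input. Answer $Q$ if and only if $\tau\le2n$.

The two error probabilities sum to at most $\alpha+\beta\le1/4$. By averaging, this remains true for some fixed choice of the simulated samples and of all random bits. The result is a read-once branching program of width at most $2^M$, where $M$ is the largest memory up to time $2n$. Hence $M=\Omega(\log n)$. ∎

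### A.5 Proof of Theorem 4

Label the points $x_{l,0},x_{l,1}$ for $l=1,\dots,K$. Their kernel matrix has unit diagonal and off-diagonal entries at most $1/(4K)$. By Gershgorin's theorem, its smallest eigenvalue is at least $1/2$.

For $\theta\in\{0,1\}^K$, let $P_\theta$ be uniform on $\{x_{l,\theta_l}:l\le K\}$. If $\theta$ and $\theta'$ differ in $h$ positions, then $P_\theta-P_{\theta'}$ has $2h$ atoms of mass $\pm1/K$, so $\Delta^2\ge h/K^2$. Call the pair *far* if $h\ge K/4$. Every far pair gives a large drift.

Let $p_\theta(z)$ be the probability that the state at time $\nu$ is $z$ under i.i.d. data from $P_\theta$. Put $\pi(z)=2^{-K}\sum_\theta p_\theta(z)$, and discard the states with $\pi(z)=0$. Let $r(z,\theta)$ be the probability that no alarm is ever raised when the detector continues from $z$ on data from $P_\theta$. For the alarm state, $r(z,\theta)=0$.

*(i)* Draw $\theta$ uniformly, take $P=P_\theta$, and let $Z$ be the state at time $\nu$. The rule draws $\theta'$ from the posterior $2^{-K}p_{\theta'}(Z)/\pi(Z)$, using fresh randomness, and sets $Q=P_{\theta'}$.

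The pairs $(Z,\theta')$ and $(Z,\theta)$ have the same law. The probability of no alarm is therefore
$$\mathbb E\,r(Z,\theta')=\mathbb E\,r(Z,\theta)\ge1-\alpha.$$

By Hoeffding's inequality, at most $2^Ke^{-K/8}$ strings are not far from a given $\theta$. Given $Z=z$, each string has posterior mass at most $2^{-K}/\pi(z)$. Hence
$$\mathbb P\big((\theta,\theta')\text{ is not far}\big)\le\sum_z\pi(z)\frac{e^{-K/8}}{\pi(z)}\le2^Me^{-M-3}<0.05.$$
The rule thus succeeds with probability at least $0.95-\alpha$ on average over $\theta$, and so also for some fixed $\theta$.

*(ii)* Written out, the average success probability in (i) is
$$\sum_z\;4^{-K}\sum_{(\theta,\theta')\text{ far}}p_\theta(z)\,\frac{p_{\theta'}(z)}{\pi(z)}\,r(z,\theta')\;\ge\;0.95-\alpha\;>\;\frac34.$$
A state $z$ contributes at most $\pi(z)$ to this sum. The states with $\pi(z)<2^{-M-2}$ therefore contribute at most $1/4$ in total. For all other states, $p_{\theta'}(z)/\pi(z)\le2^{M+2}$. It follows that
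$$4^{-K}\sum_{(\theta,\theta')\text{ far}}\;\sum_zp_\theta(z)\,r(z,\theta')\ge2^{-M-3}.$$
The inner sum equals $\mathbb P_\nu(\tau=\infty)$ for the fixed drift $(P_\theta,P_{\theta'})$. There are at most $4^K$ far pairs, so one of them attains the bound. ∎
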